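# UNDROP: One Criterion for Causal Discovery from Event Logs with Silent Drops

Claude

*Autonomous unpublished manuscript*

## Abstract

Event logs lose entries, often without recording where. An autoregressive backbone trained on such logs learns the wrong process, so even a perfect backbone can report indirect effects as direct ones. We determine which loss mechanisms can be undone.

Let the true process be stationary with memory $m$, and let the gaps between logged events be i.i.d. with an exponential tail and known generating function $\psi$. Excess cross-entropy $\epsilon$ on the logs gives $O(\sqrt\epsilon)$ error on the true process, uniformly over vocabularies, **if and only if $\psi$ is injective with nonzero derivative on the closed unit disk**. The constant is exponential in $m$, which is unavoidable, and it does not depend on mixing times or minimum probabilities.

Independent drops satisfy the criterion at every rate below one. So does every gap law that loses less than a quarter of the events, and one quarter is sharp. Without finite memory, the $\sqrt\epsilon$ rate fails once independent drops exceed one half.

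## 1 Introduction

A vehicle's logger overflows. A clinical observation goes uncharted. In both cases two events become neighbors in the record although others occurred between them. The lost events may be mediators or common causes, and their loss also shifts the lags of those that remain.

Math's seq2cause [1], following TRACE [2], extracts causal graphs from a frozen next-token predictor. It relates the error in conditional mutual information (CMI) to the predictor's excess cross-entropy $\epsilon$. One of its stress tests deletes time steps at random. This is treated as a violation of causal sufficiency, and the method is reported to tolerate drop rates below 20%. We ask: **when does silent loss destroy causal information, and when can a backbone trained only on the lossy logs recover it?**

The answer depends on the pattern of the loss (Table 1). Losing 99% of events independently preserves the $\sqrt\epsilon$ rate, with a large constant. Losing 26%, never two in a row, can make different causal graphs indistinguishable.

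**Table 1: The three regimes of silent loss.**

| Gap generating function | Recovery | Example |
|---|---|---|
| Injective with nonzero derivative on the closed disk | Error $O(\sqrt\epsilon)$, uniformly in the vocabulary | Independent drops at any rate below one |
| Injective on the open disk, but not as above | Positive chains are identifiable, with no uniform $\sqrt\epsilon$ bound | Isolated drops, exactly 25% lost |
| Not injective on the open disk | The graph is not identifiable, even at $\epsilon=0$ | Isolated drops, more than 25% lost |

The key observation is that the loss needs to be inverted only to constant accuracy. For a finite-memory process, the bias of an approximate inverse is a function of the quantity being estimated. Making that function a contraction lets us remove the bias by iteration.

Our contributions are:

- **A prediction–causality bound under loss.** We prove a vocabulary-free stability inequality for every memory length and give an algorithm, UNDROP, that attains it (Theorem 1).
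- **An exact criterion.** We characterize the gap laws that permit stable recovery and those that permit identification (Theorem 2).
- **Lower bounds.** The rate in $\epsilon$ and the exponential growth in $m$ are optimal, and the memory assumption cannot be dropped (Theorem 3).

## 2 Related Work

**Causal discovery with missing events.** Robustness to drops is studied empirically in [1, 3]. Gong et al. [4] obtain identifiability for regularly subsampled linear non-Gaussian time series. We assume no functional form for the transition kernel.

**Chains observed at random times.** The closest results concern first-order chains, for which the log is again Markov, with matrix $\psi(T)$. Perets, Kozdoba and Mannor [5] invert this relation for independent drops and apply it to hidden Markov models. Barsotti et al. [6] allow an unknown gap law and use known zeros of $T$ to obtain asymptotic normality on a fixed state space. For $m\ge2$, the log is in general not Markov and the state is hidden. To our knowledge, no vocabulary-free guarantee was known in that case.

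**Deletion channels.** Chen et al. [7] recover the subword counts of arbitrary strings using complex analysis, with a sample exponent of order $1/(1-\delta)$ at drop rate $\delta$. We borrow their use of gapped patterns. Polyanskiy, Suresh and Wu [8] find a phase transition at erasure probability $1/2$ in population recovery. Theorem 3(c) adapts their lower-bound idea, and shows that no method for unrestricted sources can attain our rate.

**Aliasing and stability.** Injectivity of a transform of the gap law appears in Shapiro and Silverman's work on identifying power spectra from random samples [9]. Our criterion is a quantitative counterpart for the full law of a finite-memory process. Finite-dimensional restrictions are also known to restore Lipschitz stability in other inverse problems [10], with constants that depend on the dimension. Here the constant stays fixed as the vocabulary grows.

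## 3 Notations and Background

Let $\mathcal X$ be an alphabet of size $V\ge2$, and let $\|\cdot\|$ be the $\ell^1$ norm. For a process $P$, write $P_n$ for the law of $(X_0,\dots,X_{n-1})$. The class $\mathcal P_m$ consists of the stationary Markov chains of order at most $m$. A chain is *positive* if all its transition probabilities are positive.

Let $\mathcal S$ be the polytope of laws on $\mathcal X^{m+1}$ whose first-$m$ and last-$m$ marginals agree. Each $\mu\in\mathcal S$ determines a unique $P^\mu\in\mathcal P_m$ with $P^\mu_{m+1}=\mu$.

**Definition 1 (Population Summary Graph).** For types $u,v$ and a lag $1\le\ell\le m$, let $Z$ consist of $X_{t-m},\dots,X_{t-1}$ with $X_{t-\ell}$ omitted. Put
$$\gamma_\ell(u,v)=\mathbb E\,\big|\operatorname{Cov}(\mathbf 1[X_{t-\ell}=u],\mathbf 1[X_t=v]\mid Z)\big|.$$
Let $I_\ell(u,v)$ be the CMI of these two indicators given $Z$. The graph contains $u\to v$ at lag $\ell$ when $\gamma_\ell(u,v)>0$, or equivalently when $I_\ell(u,v)>0$.

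Both quantities are functions of $P_{m+1}$. For positive chains, so are the randomized-mediator effects of [1]. We therefore take $P_{m+1}$ as the target.

## 4 Problem Formulation

**Data-Generating Process.** The log is $\tilde X_i=X_{\tau_i}$, where $\tau_0=0$ and the gaps $\tau_i-\tau_{i-1}$ are i.i.d. copies of an integer $G\ge1$, independent of $X$. The indices $\tau_i$ are not observed. Write $\tilde P$ for the law of the log, which is stationary. The fraction of events lost is $1-1/\mathbb EG$.

The gap law $p_k=\Pr(G=k)$ is known, and $\mathbb E r^G<\infty$ for some $r>1$. Define
$$\psi(z)=\sum_{k\ge1}p_kz^k,\qquad
\Psi(z,z')=\frac{\psi(z)-\psi(z')}{z-z'}=\sum_{k\ge1}p_k\sum_{i+j=k-1}z^iz'^j,$$
so that $\Psi(z,z)=\psi'(z)$. Independent drops at rate $\delta$ give $\psi(z)=(1-\delta)z/(1-\delta z)$.

**Definition 2 (Conformal Loss).** The loss is *conformal* if $\Psi(z,z')\ne0$ whenever $|z|,|z'|\le1$.

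**Assumption 1 ($\epsilon$-Oracle on the Logs).** The backbone $Q$ is any autoregressive model satisfying
$$\mathbb E\,D_{\rm KL}\big(\tilde P(\cdot\mid\tilde X_{<t})\,\|\,Q(\cdot\mid\tilde X_{<t})\big)\le\epsilon\qquad\text{for all }t\ge0.$$

Let $\Delta_m(\epsilon)$ be the minimax $\ell^1$ error for estimating $P_{m+1}$ with complete access to $Q$. The worst case is over all finite alphabets, all $P\in\mathcal P_m$ and all such $Q$.

## 5 The UNDROP Framework

### 5.1 An Approximate Inverse

For $g\in\mathbb N_+^m$, put $|g|=\sum_jg_j$. Let $S_g(R)$ be the law of $(X_0,X_{g_1},X_{g_1+g_2},\dots,X_{|g|})$ under a process $R$.

**Lemma 1 (Finite Filter).** For conformal loss, there are $K=O_\psi(m)$ and real weights $(a_h)_{|h|\le K}$ with $B:=\sum_h|a_h|\le e^{O_\psi(m)}$, such that $\Lambda(R):=\sum_ha_hS_h(R)$ satisfies
$$\Lambda(\tilde P)=P_{m+1}+\sum_gc_gS_g(P),\qquad \sum_g|g|\,|c_g|\le\frac18 \tag{1}$$
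for every $P$. The numbers $a_h$ and $c_g$ depend only on $\psi$ and $m$.

**Lemma 2 (Linear Error Growth).** For $\mu,\mu'\in\mathcal S$,
$$\|S_g(P^\mu)-S_g(P^{\mu'})\|\le2|g|\,\|\mu-\mu'\|.$$

### 5.2 Self-Correction and Error Bound

UNDROP samples $n$ sequences of length $K+1$ from the frozen backbone and forms their empirical law $\hat Q$. Starting from any $\mu^{(0)}\in\mathcal S$, it iterates
$$\boxed{\ \mu^{(i+1)}=\Pi\Big(\mu^{(i)}+\Lambda(\hat Q)-\Lambda\big(\tilde P^{\mu^{(i)}}\big)\Big)\ } \tag{2}$$
where $\Pi$ returns an $\ell^1$-nearest point of $\mathcal S$.

**Theorem 1 (Stable Recovery).** For conformal loss there is $C=C(\psi)$ such that, for every alphabet, every $m$ and all $P,P'\in\mathcal P_m$,
$$\|P_{m+1}-P'_{m+1}\|\le C^m\,\|\tilde P_{K+1}-\tilde P'_{K+1}\|. \tag{3}$$
Under Assumption 1,
$$\mathbb E\|\mu^{(i)}-P_{m+1}\|\le C^m\Big(\sqrt\epsilon+\sqrt{V^{m+1}/n}\Big)+2^{1-i}. \tag{4}$$
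In particular, $\Delta_m(\epsilon)\le C^m\sqrt\epsilon$.

*(Proof Sketch)* By Lemma 2, the bias in (1) is a $1/4$-Lipschitz function of $P_{m+1}$. Each iteration therefore halves the error, up to the noise in $\Lambda(\hat Q)$. Complete proofs are in Appendix B.

Thus the law of $O(m)$ consecutive logged events determines the chain, however slowly it mixes. Using independent logged windows in place of generated ones gives (4) with $\epsilon=0$. Up to $C^m$, this is the usual bound for counting $(m+1)$-grams in lossless data.

**Corollary 1 (Population-Level Soundness).** Suppose $\hat\mu\in\mathcal S$ satisfies $\|\hat\mu-P_{m+1}\|\le d\le2$. Including an edge when its plug-in strength exceeds $d$ gives no false edges and finds every edge with $\gamma_\ell(u,v)>2d$. Moreover,
$$|\hat I_\ell(u,v)-I_\ell(u,v)|\le2\Phi(d/2),\qquad \Phi(x)=x\ln2+(1+x)h_b\!\Big(\frac{x}{1+x}\Big),$$
where $h_b$ is the binary entropy.

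For fixed $m$ and $\psi$, the CMI error is therefore $O(\sqrt\epsilon\log(1/\epsilon))$. This is the order stated in [1] for lossless data.

**Remark 1 (Computation).** Let $T$ be the transition matrix of $P$ on length-$m$ contexts. Let $D_x$ be the diagonal indicator of contexts ending in $x$. Then
$$S_h(\tilde P)(x_0,\dots,x_m)=P_m\,D_{x_0}\psi(T)^{h_1}D_{x_1}\cdots\psi(T)^{h_m}D_{x_m}\mathbf 1. \tag{5}$$
For fixed rational $\psi$, one iteration needs $V^{O(m)}$ arithmetic operations and a linear program of size $V^{O(m)}$.

### 5.3 Necessity and Sharpness

**Theorem 2 (Exactness of the Criterion).**

(a) If the loss is not conformal, then $\Delta_m(\epsilon)/\sqrt\epsilon\to\infty$ as $\epsilon\to0$, for every $m$.

(b) If $\psi$ is not injective on the open unit disk, there are two positive chains in $\mathcal P_1$ with the same logged law and different summary graphs.

(c) If $\psi$ is injective on the open unit disk, distinct positive chains in $\mathcal P_m$ have distinct logged laws.

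*(Proof Sketch)* We build a chain with eigenvalues $z,z'$ and couple the two eigenmodes. The loss multiplies that coupling by exactly $\Psi(z,z')$. Part (c) uses Hermite interpolation.

**Theorem 3 (Lower Bounds).** Suppose $0<p_1<1$.

(a) $\displaystyle\liminf_{\epsilon\to0}\Delta_m(\epsilon)/\sqrt\epsilon\ge\tfrac12p_1^{-m/2}$, already for four event types.

(b) Every estimator of $I_1(u,v)$ over $\mathcal P_m$ has worst-case error $\Omega(\sqrt\epsilon\log(1/\epsilon))$, already for two event types.

(c) Consider independent drops at rate $\delta>1/2$, and fix $a>(1-\delta)/(2\delta)$. Over stationary processes on three types with unrestricted memory, every estimator of $P_2$ has worst-case error $\Omega(\epsilon^a)$. In particular, the $\sqrt\epsilon$ rate is impossible.

## 6 Evaluation on Loss Mechanisms

We check the criterion analytically for four families.

**Independent drops are conformal at every rate $\delta<1$.** Here
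$$\Psi(z,z')=\frac{1-\delta}{(1-\delta z)(1-\delta z')}\ne0.$$
With $q=1-\delta$, Appendix B.1 gives an explicit filter for which $C=\exp(O(q^{-1}\log(2/q)))$.

**Geometric bursts are conformal.** Suppose an event is dropped with probability $\beta$ after a logged event and $\rho$ after a dropped one, where $\beta\le\rho<1$. The gap law is then a mixture of the geometric laws with drop rates $0$ and $\rho$.

Every finite mixture of geometric laws is conformal (compare [11]). For fixed $z$, the numbers $1-\delta z$ have positive real parts and imaginary parts of one sign. Their arguments lie in an interval of length less than $\pi/2$. The terms of $\Psi$ thus lie in an open half-plane and cannot sum to zero.

**Every loss below one quarter is conformal.** Since $p_1\ge2-\mathbb EG$, the classical coefficient test for injectivity [12] gives
$$|\Psi|\ge p_1-\sum_{k\ge2}kp_k=2p_1-\mathbb EG\ge4-3\,\mathbb EG.$$
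This is positive when $1-1/\mathbb EG<1/4$.

**One quarter is sharp.** Isolated drops have $\psi(z)=(1-\beta)z+\beta z^2$ and lose a fraction $\beta/(1+\beta)$. The derivative vanishes at $-(1-\beta)/(2\beta)$. This point is on the unit circle when the loss is $1/4$. For greater losses it is inside the disk, and Theorem 2(b) applies.

## 7 Conclusion

For finite-memory sequences, whether next-token accuracy on lossy logs controls causal error at the $\sqrt\epsilon$ rate is decided by the zeros of $\Psi$. When there are none on the closed bidisk, a short filter and a fixed-point iteration recover the true process from a frozen backbone. The accuracy this requires of the backbone does not depend on the vocabulary.

## Appendix A: Limitations

The results concern the population-level, event-to-event regime. Unlike [1], we assume stationarity. Finite memory matches its sparse variant and synthetic benchmark. The gap law must be known, and the gaps must be independent of the events.

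The accuracy guarantee is vocabulary-free, but the algorithm stores a table of size $V^{m+1}$. No experiments were run.

For independent drops, the optimal constant is $e^{\Theta(m)}$ at each fixed rate. Its dependence on $q$ remains open, between $\tfrac12q^{-m/2}$ and $\exp(O(mq^{-1}\log(2/q)))$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1 (Finite Filter)

We use the Bernstein–Walsh theorem [13]. If $\Omega\subset\mathbb C$ is compact with connected complement and $f$ is holomorphic near $\Omega$, then for some $\theta\in(0,1)$ there are polynomials $f_i$ of degree at most $i$ with $\sup_\Omega|f-f_i|=O(\theta^i)$.

**One gap.** By compactness, $\Psi$ has no zero on some bidisk of radius $R>1$. Hence $\psi$ is injective on $|z|<R$. Fix $1<r<R$ and put $\Omega=\psi(\{|z|\le r\})$. This is a closed Jordan domain with $0$ in its interior, and $\psi^{-1}$ is holomorphic near it.

Apply the theorem to $\psi^{-1}$. By conjugation symmetry we may take real coefficients. Since $\psi^{-1}(0)=0$, we may also subtract $f_i(0)$ from each $f_i$. For $i\ge1$, the polynomial $b_i=f_i-f_{i-1}$ has degree at most $i$, vanishes at $0$, and is $O(\theta^i)$ on $\Omega$.

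Write $|f|_1$ for the sum of the absolute coefficients of $f$, and put $|f|_*=|f'|_1$. Cauchy's estimates, on $|z|=r$ and on a small disk inside $\Omega$, give constants $A,M\ge1$ with
$$z=\sum_{i\ge1}b_i(\psi(z)),\qquad |b_i\circ\psi|_*\le A\theta^i,\qquad |b_i|_1\le M^i. \tag{6}$$

**All gaps.** Truncate the tensor product by total index, as in Smolyak's construction [14]:
$$a(y_1,\dots,y_m)=\sum_{\substack{i\in\mathbb N_+^m\\|i|\le K}}\ \prod_{j=1}^mb_{i_j}(y_j)=:\sum_ha_hy^h.$$
Only $h\in\mathbb N_+^m$ with $|h|\le K$ occur, and $B\le\binom KmM^K\le(2M)^K$. By (6),
$$a(\psi(z_1),\dots,\psi(z_m))=z_1\cdots z_m+\sum_gc_gz^g, \tag{7}$$
where the last sum is minus the sum of the omitted products. Since $|g|\le m\prod_jg_j$,
$$\sum_g|g|\,|c_g|\le m\sum_{|i|>K}A^m\theta^{|i|}\le m\,\theta^{K/2}\Big(\frac A{1-\sqrt\theta}\Big)^m.$$
Some $K=O_\psi(m)$ with $K\ge m$ makes this at most $1/8$.

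Consecutive distances $h_1,\dots,h_m$ in the log correspond to independent true distances with generating functions $\psi^{h_1},\dots,\psi^{h_m}$. The linear map $z^g\mapsto S_g(P)$, defined on absolutely summable series, therefore sends $\prod_j\psi(z_j)^{h_j}$ to $S_h(\tilde P)$. Applying it to (7) gives (1). ∎

**Explicit filter for independent drops.** Take
$$b_i(y)=(1-\delta^2)(-\delta)^{i-1}\big[((1+\delta)y-\delta)^i-(-\delta)^i\big].$$
Since $(1+\delta)\psi(z)-\delta=(z-\delta)/(1-\delta z)$, summing a geometric series gives the identity in (6). For $|z|\le r=1+q^2/4$, this fraction has modulus at most
$$J=\frac{r-\delta}{1-\delta r}\le\frac{1+q/4}{1-q/4}\le\frac53,\qquad\text{and}\qquad \delta J\le\theta:=1-\frac q2.$$
Thus $|b_i(\psi(z))|\le2\delta^{i-1}J^i\le7\theta^i$. As $\sum_kkr^{-k}\le20q^{-4}$, (6) holds with $A=140q^{-4}$ and $M=3$. Hence $K=O(mq^{-1}\log(2/q))$ suffices.

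### B.2 Proof of Lemma 2 (Linear Error Growth)

Let $P=P^\mu$ and $P'=P^{\mu'}$ have kernels $\kappa$ and $\kappa'$, defined arbitrarily on null contexts. Put $d=\|\mu-\mu'\|$. Write $R\otimes\kappa$ for a law $R$ extended by one event. Then
$$\|P_m\otimes\kappa-P_m\otimes\kappa'\|\le d+\|P_m-P'_m\|\le2d.$$
By stationarity, the left side is unchanged if $P_m$ is replaced by $P_n$ with $n\ge m$. Therefore
$$\|P_{n+1}-P'_{n+1}\|\le2d+\|P_n-P'_n\|.$$
Induction from $n=m+1$ gives $\|P_{|g|+1}-P'_{|g|+1}\|\le2|g|d$. Taking marginals proves the claim. ∎

### B.3 Proof of Theorem 1 (Stable Recovery)

Put $F(\mu)=\sum_gc_gS_g(P^\mu)$. The two lemmas give
$$\Lambda(\tilde P^\mu)=\mu+F(\mu),\qquad\|F(\mu)-F(\mu')\|\le\tfrac14\|\mu-\mu'\|.$$
With $\mu=P_{m+1}$ and $\mu'=P'_{m+1}$, it follows that
$$\tfrac34\|\mu-\mu'\|\le\|\Lambda(\tilde P)-\Lambda(\tilde P')\|\le B\,\|\tilde P_{K+1}-\tilde P'_{K+1}\|.$$
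This proves (3).

Let $e=\|\Lambda(\hat Q)-\Lambda(\tilde P)\|$ and $d_i=\|\mu^{(i)}-\mu\|$. The argument of $\Pi$ in (2) equals $\Lambda(\hat Q)-F(\mu^{(i)})$, which is within $e+d_i/4$ of $\mu$. Since $\mu\in\mathcal S$, projection at most doubles this distance. Hence $d_{i+1}\le2e+d_i/2$, and so $d_i\le4e+2^{1-i}$.

The KL chain rule and Pinsker's inequality give $\|\tilde P_{K+1}-Q_{K+1}\|\le\sqrt{2(K+1)\epsilon}$. Each $S_h(\hat Q)$ is an empirical law on $V^{m+1}$ points. By Cauchy–Schwarz, its expected distance from $S_h(Q)$ is at most $\sqrt{V^{m+1}/n}$. Thus
$$\mathbb Ee\le B\Big(\sqrt{2(K+1)\epsilon}+\sqrt{V^{m+1}/n}\Big),$$
which proves (4). Letting $n,i\to\infty$ bounds $\Delta_m$. ∎

### B.4 Proof of Corollary 1 (Population-Level Soundness)

For each value $z$ of $Z$, let $w_{ij}$ be the probability that $Z=z$ and the indicators equal $(i,j)$. Put $s=\sum_{ij}w_{ij}$. This value contributes $|w_{11}w_{00}-w_{10}w_{01}|/s$ to $\gamma_\ell(u,v)$, or zero if $s=0$.

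Before taking the absolute value, each partial derivative is, up to sign, a row sum times a column sum divided by $s^2$. It has modulus at most one. So $\gamma_\ell(u,v)$ is $1$-Lipschitz in $P_{m+1}$, which proves the claims about edges.

By [15, Lemma 2], the conditional entropy of a binary variable changes by at most $\Phi(x)$ between joint laws at total variation distance at most $x\le1$. The CMI is a difference of two such entropies. ∎

### B.5 Proof of Theorem 2 (Exactness of the Criterion)

All our lower bounds use the same principle. If one backbone is an $\epsilon$-oracle for two logged laws, then every estimator errs on one of them by at least half the distance between their targets.

**Construction.** Fix $t\in(0,1/2)$ and $\zeta_1,\zeta_2$ with $|\zeta_j|\le1-2t$. For large $N$, both $\zeta_j/(1-t)$ lie in the convex hull of the powers of $\omega=e^{2\pi\mathrm i/N}$. Choose laws $\nu_j$ on $\mathbb Z_N$ with $\sum_k\nu_j(k)\omega^k=\zeta_j/(1-t)$. On $\mathbb Z_N^2$, put
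$$\bar\nu=t\,\mathrm{Unif}+(1-t)\,\nu_1\otimes\nu_2.$$

Let $\mathcal X=\mathbb Z_N^2\times\mathbb Z_2$, so $V=2N^2$. Choose $g^*$ with $\bar\nu(g^*)\ge2/V$. Define a law $\nu$ on $\mathcal X$ by splitting each mass $\bar\nu(g)$ equally between $(g,0)$ and $(g,1)$, except that $\nu(g^*,0)=1/V$ and $(g^*,1)$ receives the remainder. Then $\nu\ge t/V$.

Set
$$T_0(x,y)=\nu(y-x),\qquad W(x,y)=\omega^{x_1-y_2}/V,\qquad T_\eta=T_0+\eta\operatorname{Re}W,$$
where $0<\eta\le t/2$. Both $T_0$ and $T_\eta$ are positive and doubly stochastic. Their stationary pair laws are at distance $\eta N^{-1}\sum_k|\cos(2\pi k/N)|\ge\eta/2$.

Direct multiplication gives
$$T_0W=\zeta_1W,\qquad WT_0=\zeta_2W,\qquad W^2=W\overline W=0.$$
All terms of $T_\eta^k$ that contain two perturbations therefore vanish. Summing over $k$,
$$\psi(T_\eta)=\psi(T_0)+\eta\operatorname{Re}\big(\Psi(\zeta_1,\zeta_2)W\big). \tag{8}$$
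The two logs are Markov chains with these matrices and uniform initial laws.

**Part (a).** Let $(z_1,z_2)$ be a zero of $\Psi$ in the closed bidisk, and take $\zeta_j=(1-2t)z_j$. Then $|\Psi(\zeta_1,\zeta_2)|\le C_0t$ for some $C_0=C_0(\psi)>0$.

Let $Q$ be the logged law of $T_0$. Every entry of $\psi(T_0)$ is at least $t/V$. By (8) and $D_{\rm KL}\le\chi^2$, the excess cross-entropy of $Q$ on the other log is at most $C_0^2t\eta^2$. For small $\epsilon$, take $\eta=\sqrt\epsilon/(C_0\sqrt t)$. Since $\mathcal P_1\subseteq\mathcal P_m$,
$$\liminf_{\epsilon\to0}\frac{\Delta_m(\epsilon)}{\sqrt\epsilon}\ge\frac1{4C_0\sqrt t}.$$
Now let $t\to0$.

**Part (b).** Choose a zero $(\zeta_1,\zeta_2)$ of $\Psi$ in the open bidisk, and take $t$ small. By (8), the logged laws coincide. For $u=(0,-g_2^*,0)$ and $v=(g_1^*,0,0)$, we have $T_0(u,v)=1/V$ and $T_\eta(u,v)=(1+\eta)/V$. Thus $\gamma_1(u,v)$ is $0$ in one chain and $\eta/V^2$ in the other.

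**Part (c).** Let $T,T'$ be the context matrices of positive chains $P,P'$. They are primitive, so the set $\Sigma=\operatorname{spec}T\cup\operatorname{spec}T'\cup\{0\}$ lies in the open disk together with the point $1$. On $\Sigma$, the function $\psi$ is injective and has nonzero derivative. For the point $1$, this uses $|\psi(z)|\le|z|$ and $\psi'(1)=\mathbb EG$.

Hermite interpolation of the local inverses gives a polynomial $b$ such that $b(\psi(z))-z$ vanishes to order $V^m$ on $\Sigma$. Then $b(0)=0$, $b(\psi(T))=T$ and $b(\psi(T'))=T'$. By (5), the filter whose weights are the coefficients of $\prod_jb(y_j)$ maps $\tilde P$ to $P_{m+1}$ and $\tilde P'$ to $P'_{m+1}$. Hence $\tilde P=\tilde P'$ implies $P=P'$. ∎

### B.6 Proof of Theorem 3 (Lower Bounds)

**Part (a).** Let $X_t=(U_t,Y_t)\in\{\pm1\}^2$. Given the past, $U_t$ is uniform, and $Y_t$ is independent of it with mean $\eta U_{t-1}\cdots U_{t-m}$. Let $Q$ be i.i.d. uniform, which is its own logged law. Testing against $Y_mU_0\cdots U_{m-1}$ gives $\|P_{m+1}-Q_{m+1}\|\ge\eta$.

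By convexity, revealing more information can only increase the expected conditional KL divergence from uniform. Reveal the drop pattern, and let $\tau$ be the true index of the next logged event.

With probability at most $p_1^m$, all of $\tau-m,\dots,\tau-1$ are logged. In that case reveal the entire true past. The divergence is at most $\eta^2$.

Otherwise, choose an unlogged index $s$ in this window and reveal the past except $U_s$. At most $m-1$ revealed variables $Y_r$ have means involving $U_s$. Its posterior mean therefore has modulus at most $\tanh((m-1)\operatorname{artanh}\eta)\le m\eta$. The mean of $Y_\tau$ has modulus at most $m\eta^2$, so the divergence is at most $m^2\eta^4$.

Hence $\Delta_m(p_1^m\eta^2+m^2\eta^4)\ge\eta/2$. Let $\eta\to0$.

**Part (b).** On $\{0,1\}$, take
$$T_\eta=\begin{pmatrix}1/2&1/2\\1-\eta&\eta\end{pmatrix},\qquad\pi_\eta(1)=\frac1{3-2\eta},$$
where $\pi_\eta$ is the stationary law. The matrix $T_0^k$ is positive for $k\ge2$, so $\psi(T_0)$ is positive because $p_1<1$. Both $\psi(T_\eta)$ and $\pi_\eta$ change by $O(\eta)$. The logged law of $T_0$ is thus an $O(\eta^2)$-oracle for that of $T_\eta$.

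Now
$$I_1(1,1)=H(X_t\mid Z)-\pi_\eta(0)\ln2-\pi_\eta(1)h_b(\eta).$$
The first term is $H(X_t)$ if $m=1$ and $H(X_t\mid X_{t-2})$ otherwise. It is smooth at $\eta=0$ because $\pi_0$ and $T_0^2$ are positive. The two CMIs therefore differ by $(1/3+o(1))\,\eta\ln(1/\eta)$. Take $\eta$ to be a small multiple of $\sqrt\epsilon$.

**Part (c).** Fix $p,\rho\in(0,1)$ and $\lambda>0$, and put
$$\alpha(z)=(1-\rho)\exp\Big(-\lambda\frac{1+\rho z}{1-\rho z}\Big)=\sum_{k\ge0}\alpha_kz^k.$$
The exponential has modulus at most one for $|z|<1/\rho$. Hence $|\alpha_k|\le(1-\rho)\rho^k$ and $\sum_k|\alpha_k|\le1$.

Define a stationary process $P$ on $\{\#,+1,-1\}$ as follows. Each index is $\#$ independently with probability $p$. Given these positions, the maximal runs of signs are independent. A run $x_0,\dots,x_{n-1}$ has density $1+\sum_{k<n}\alpha_kx_k$ relative to uniform.

Let $Q$ be the i.i.d. process obtained with $\alpha=0$, which is its own logged law. Comparing the pairs $(\#,\pm1)$ gives
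$$\|P_2-Q_2\|\ge p(1-p)(1-\rho)e^{-\lambda}. \tag{9}$$

By stationarity, we may generate the log by dropping every index $t\ge0$ independently. Label each such index as a logged or dropped $\#$, or a logged or dropped sign. Reveal the label sequence with the dropped signs erased. This information has the same law under $P$ and $Q$.

Conditionally on it, the numbers of dropped signs before successive labels are independent, each with law $(1-d)d^k$, where $d=(1-p)\delta$. Consider a run that follows a revealed $\#$ and has $N$ logged signs. Its $j$-th logged sign, counting from zero, is $x_k$ with probability $\binom kj(1-d)^{j+1}d^{k-j}$. The logged signs thus have density $1+\sum_{j<N}\tilde\alpha_j\tilde x_j$, where
$$\sum_{j\ge0}\tilde\alpha_jy^j=(1-d)\,\alpha\big(d+(1-d)y\big).$$

By $D_{\rm KL}\le\chi^2$ and Parseval's identity, this run contributes divergence at most
$$\sum_j\tilde\alpha_j^2\le\max_{|y|=1}\big|\alpha(d+(1-d)y)\big|^2\le e^{-2\lambda H},\qquad H=\frac{1+\rho(2d-1)}{1-\rho(2d-1)}.$$
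Here $H$ is the minimum of $\operatorname{Re}\frac{1+z}{1-z}$ on the disk with diameter $[\rho(2d-1),\rho]$.

The runs remain conditionally independent. The first $n$ logged events meet at most $n$ such runs, and one initial run whose density is at most $2$. Therefore
$$D_{\rm KL}(\tilde P_n\|Q_n)\le\ln2+ne^{-2\lambda H}.$$
Since $Q$ is i.i.d. and $\tilde P$ is stationary, the per-token excess cross-entropy is nondecreasing in $t$. It is therefore at most $\epsilon:=e^{-2\lambda H}$ at every $t$.

By (9), the minimax error is $\Omega(\epsilon^{1/(2H)})$. As $p\to0$ and $\rho\to1$, we have $H\to\delta/(1-\delta)$. Fix $p$ and $\rho$ with $1/(2H)\le a$, and let $\lambda\to\infty$. ∎
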